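# A Short Proof of the Optimality of Multigrid for Continuous State Discrete Time Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Chow and Tsitsiklis on discounted dynamic programming with state space $[0,1]$, finitely many actions, Lipschitz costs and transition densities, and a one-stage mixing condition. For a discount factor $\alpha$ bounded away from $0$ and small $\epsilon$, the deterministic complexity of computing the optimal cost function within $\epsilon$ is of order $((1-\alpha)\epsilon)^{-2}$, and multigrid successive approximation attains this order. The upper bound is one induction, which compares the computed iterates directly with the solution of the continuous problem. The lower bound uses a symmetric perturbation of the transition density whose effect can be evaluated exactly.

## 1 Introduction

This paper concerns the work needed to approximate the optimal cost function of a discounted stochastic control problem. The state moves in $[0,1]$, one of $N$ actions is chosen in each period, and costs are discounted by $\alpha\in(0,1)$. The cost per stage and the transition density are Lipschitz, and all the transition densities share a common part of positive mass (the *mixing condition*). We seek an *$\epsilon$-optimal cost function*, that is, a function uniformly within $\epsilon$ of the optimal one.

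Chow and Tsitsiklis [Chow 88] showed that, for $\alpha$ bounded away from $0$ and small $\epsilon$, a multigrid form of successive approximation does this with $\mathrm O(((1-\alpha)\epsilon)^{-2})$ operations, and that no deterministic algorithm does better. Their journal papers [Chow 89] and [Chow 91] treat a more general model; see [Rawat 26] for a recent account. The analogous question for linear integral equations goes back to [Emely 67]. Randomized algorithms [Rust 97] and estimation at one state from a simulator [Belom 26] lead to different problems, which we do not consider.

The upper bound in [Chow 88] places a finite Markov decision problem on every grid. One must normalize its transition probabilities, check that it inherits the mixing condition, bound its optimal cost function, and compare that function with the continuous one through a theorem of [Whitt 78]. One must then follow the error from each grid to the next. The lower bound divides the unit square into cells, balances positive and negative pyramids in each column, counts the columns with few samples, and estimates a perturbation series term by term. Our comparison is with this argument. To our knowledge the journal versions follow the same plan, and no simpler proof has appeared.

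Two observations remove these steps.

1. An iteration on a grid is an iteration of the *continuous* dynamic programming operator, with a small error. If the grids are refined geometrically, a little more slowly than that operator contracts, one induction controls all the errors. No discrete control problem or discrete fixed point is needed.

2. The adversary can use a perturbation that is odd in the next state and even in the current state. Oddness preserves total probability. The two symmetries together give the change in the mean cost exactly, by one integration of the dynamic programming equation.

The other ingredients are known. The coarse-to-fine scheme, the contraction in Lemma 2.1, the adversary framework and the unperturbed instance all appear in [Chow 88]. Subtracting the value at a reference state is due to [White 63], and the final correction by a constant is of the kind introduced in [MacQu 66]. Inexact iteration of a contraction is a classical technique [Orteg 70]. The distance to the sample set is the standard adversary for Lipschitz integration [Sukha 79], and lower bounds for integral equations are commonly reduced to integration (see [Emely 67] and [Heinr 93]). Our contribution is the shorter argument. The only outside result it uses is the dynamic programming equation.

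Section 2 formulates the problem. Sections 3 and 4 prove the upper and lower bounds, which also match in their dependence on $N$. Section 5 carries both proofs over to cubes of states and actions, still under the mixing condition.

## 2 Problem Formulation

### 2.1 Description of the Model

Let $S=[0,1]$ and $C=\{1,\dots,N\}$. Using action $u\in C$ in state $x\in S$ costs $g(x,u)$, and the next state is drawn from the probability density $P(\cdot|x,u)$. A Borel map $\mu:S\to C$ is a stationary policy. Its cost and the optimal cost are

$$J_\mu(x_0)=E\Big[\sum_{t\ge0}\alpha^t g(x_t,\mu(x_t))\Big],\qquad J_*(x_0)=\inf_\mu J_\mu(x_0).$$

We write $\|J\|_\infty=\sup|J|$ and $\|J\|_Q=\sup J-\inf J$. The quasi-norm $\|\cdot\|_Q$ obeys the triangle inequality and ignores additive constants. Moreover,

$$\|J-J(0)\|_\infty\le\|J\|_Q\le2\|J\|_\infty. \tag{1}$$

The model of computation is that of [Chow 88]. An algorithm is deterministic and works with exact real numbers. It learns $g$ and $P$ by asking an oracle for their values at points, which it may choose adaptively. Each query, arithmetic operation or comparison costs one unit. The algorithm knows $\alpha$, $\epsilon$ and the constants $L,\rho$ below, and must return a function $J$ with $\|J-J_*\|_\infty\le\epsilon$.

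### 2.2 Assumptions

Fix $L>0$ and $\rho\in(0,1)$.

**Assumption 2.1** *For all $x,x',y,y'\in S$ and $u\in C$:*

1. $|g(x,u)-g(x',u)|\le L|x-x'|$;
2. $\int_S|P(y|x,u)-P(y|x',u)|\,dy\le L|x-x'|$;
3. $|P(y|x,u)-P(y'|x,u)|\le L|y-y'|$.

**Assumption 2.2** *The function $\nu(y)=\inf_{x,u}P(y|x,u)$ satisfies $\int_S\nu\ge\rho$.*

An instance satisfying both assumptions is called *admissible*. The report [Chow 88] takes $L=1$. We keep $L$ arbitrary because, as Chow and Tsitsiklis observed (see [Rawat 26]), a small Lipschitz constant makes mixing automatic.

### 2.3 Dynamic Programming Equation

For a bounded Borel function $J$, put

$$TJ(x)=\min_{u\in C}\Big\{g(x,u)+\alpha\int_S P(y|x,u)J(y)\,dy\Big\}.$$

We use the standard fact that $J_*$ is the unique bounded Borel solution of $TJ=J$ ([Black 65], [Denar 67]). Applied with a single action, it also gives the linear equation for the cost of always using that action.

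A difference $\min_u a_u-\min_u b_u$ lies between the smallest and the largest of the numbers $a_u-b_u$. From this and the definition of $T$, for every constant $c$,

$$T(J+c)=TJ+\alpha c,\qquad \|TJ-TJ'\|_\infty\le\alpha\|J-J'\|_\infty. \tag{2}$$

Mixing gives a contraction factor that does not depend on $\alpha$.

**Lemma 2.1** *For an admissible instance and bounded Borel $J,J'$,*

$$\|TJ-TJ'\|_Q\le(1-\rho)\|J-J'\|_Q,\qquad \|J_*\|_Q\le L/\rho.$$

*Proof.* Let $D=J-J'$ and write

$$\int P(y|x,u)D(y)\,dy=\int\nu(y)D(y)\,dy+\int\big(P(y|x,u)-\nu(y)\big)D(y)\,dy.$$

The first term on the right does not depend on $(x,u)$. The weight in the second is nonnegative and has mass $1-\int\nu\le1-\rho$, the same for all $(x,u)$. So all these integrals lie in one interval $I$ of length at most $(1-\rho)\|D\|_Q$. Hence $TJ-TJ'$ takes its values in $\alpha I$, which proves the first inequality.

Since $T0=\min_u g(\cdot,u)$ is $L$-Lipschitz,

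$$\|J_*\|_Q\le\|T0\|_Q+\|TJ_*-T0\|_Q\le L+(1-\rho)\|J_*\|_Q.$$

This gives the second. ∎

## 3 Multigrid Successive Approximation

**Theorem 3.1** *Let $\alpha\in(0,1)$ and $0<\epsilon\le L/\rho$. On every admissible instance, the non-adaptive multigrid algorithm below returns a piecewise constant $\epsilon$-optimal cost function. Its work is at most $cN((1-\alpha)\epsilon)^{-2}$, where $c$ depends only on $L$ and $\rho$.*

### 3.1 The Algorithm

For a power of two $M$, let $G_M=\{0,\frac1M,\dots,\frac{M-1}M\}$. Given $x\in S$, let $\tilde x$ be the largest point of $G_M$ not exceeding $x$. We call $W$ a *step function on $G_M$* if $W(x)=W(\tilde x)$ for all $x$. It is then a step function on every finer dyadic grid as well. One iteration on $G_M$ maps such a $W$ to the step function

$$R_MW(x)=\min_{u\in C}\Big\{g(\tilde x,u)+\frac\alpha M\sum_{z\in G_M}P(z|\tilde x,u)\big(W(z)-W(0)\big)\Big\}. \tag{3}$$

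Set $B=L/\rho$ and $\theta=1-\rho/2$. Let $M_k$ be the least power of two with

$$M_k\ge4(1+4B)\,\theta^{-k},$$

and let $K$ be the least nonnegative integer with $2B\theta^K\le(1-\alpha)\epsilon$. The algorithm is:

1. Starting from $W_0=0$, compute $W_{k+1}=R_{M_k}W_k$ for $k=0,\dots,K$.
2. Return $J=W_{K+1}+\dfrac{\alpha}{1-\alpha}W_{K+1}(0)$.

It moves from coarse grids to fine ones and performs at most $\lceil\log2/|\log\theta|\rceil$ iterations on each.

### 3.2 Error Bounds

**Lemma 3.2** *If $W$ is a step function on $G_M$ and $V=W-W(0)$, then*

$$\|R_MW-TV\|_\infty\le L(1+2\|W\|_Q)/M.$$

*Proof.* Since $V$ is constant on each cell, the expression in braces in (3) equals

$$g(\tilde x,u)+\alpha\int_S P(\tilde y|\tilde x,u)V(y)\,dy.$$

By Assumption 2.1, replacing $\tilde y$ by $y$ changes it by at most $L\|V\|_\infty/M$. Replacing $\tilde x$ by $x$ then changes it by at most $L(1+\|V\|_\infty)/M$. The result is the expression minimized in $TV(x)$. Finally, $\|V\|_\infty\le\|W\|_Q$ by (1). ∎

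Write $V_k=W_k-W_k(0)$. We prove by induction that

$$\|W_k-J_*\|_Q\le B\theta^k. \tag{4}$$

The case $k=0$ is Lemma 2.1. If (4) holds for $k$, then $\|W_k\|_Q\le2B$. Lemma 3.2 and the choice of $M_k$ therefore give

$$\|W_{k+1}-TV_k\|_\infty\le\frac{L(1+4B)}{M_k}\le\frac\rho4B\theta^k. \tag{5}$$

By (1) and Lemma 2.1,

$$\|W_{k+1}-J_*\|_Q\le2\|W_{k+1}-TV_k\|_\infty+\|TV_k-TJ_*\|_Q\le\Big(\frac\rho2+1-\rho\Big)B\theta^k=B\theta^{k+1}.$$

This completes the induction.

Step 2 recovers the additive constant that (4) leaves undetermined. Put $V_*=J_*-J_*(0)$ and $W_*=TV_*$. By (2), $W_*=J_*-\alpha J_*(0)$, so

$$J_*=W_*+\frac\alpha{1-\alpha}W_*(0).$$

By (1) and (4), $\|V_K-V_*\|_\infty\le B\theta^K$. Then (2) and (5) give $\|W_{K+1}-W_*\|_\infty\le2B\theta^K$. Subtracting the formula for $J_*$ from the one for $J$, we obtain

$$\|J-J_*\|_\infty\le\frac{\|W_{K+1}-W_*\|_\infty}{1-\alpha}\le\frac{2B\theta^K}{1-\alpha}\le\epsilon.$$

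### 3.3 Complexity

Iteration $k$, including its queries and the computation of $M_k$, takes $\mathrm O(NM_k^2)=\mathrm O(N\theta^{-2k})$ work. These terms grow geometrically, so the total is $\mathrm O(N\theta^{-2K})$, with constants depending only on $L$ and $\rho$.

Since $\epsilon\le B$, we have $K\ge1$. The minimality of $K$ and the inequality $\theta>1/2$ then give

$$\theta^{-K}<\frac{4B}{(1-\alpha)\epsilon}.$$

This proves Theorem 3.1. ∎

*Remark.* The proof also applies if the weights in (3) are normalized to sum to one, as in [Chow 88]. Their sum $\frac1M\sum_zP(z|\tilde x,u)$ is within $L/M$ of $1$, and $L/M<1$ on all our grids. Normalizing thus adds at most $L\|W\|_Q/M$ to the bound in Lemma 3.2, and doubling every $M_k$ restores (5).

## 4 Lower Bound Results

**Theorem 4.1** *Let $\alpha\in(0,1)$ and $\epsilon>0$, and suppose that*

$$r:=\frac{48(1-\alpha)\epsilon}{\alpha L^2}\le\min\Big\{\frac12,\frac{2(1-\rho)}L\Big\}.$$

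*Any deterministic algorithm, adaptive or not, that returns an $\epsilon$-optimal cost function on every admissible instance makes at least $N/(96r^2)$ queries to $P$ on some admissible instance.*

If the algorithm makes fewer queries, we exhibit two admissible instances that give it the same answers, although their optimal cost functions are more than $2\epsilon$ apart.

### 4.1 Lower Bound Example

Translate the state space to $S=[-\frac12,\frac12]$. The first instance is

$$g(x,u)=Lx,\qquad P(y|x,u)=1.$$

It is admissible, and its dynamic programming equation is solved by $J_*(x)=Lx$. In particular, $\int_SJ_*=0$.

Suppose the algorithm makes fewer than $N/(96r^2)$ queries to $P$ on this instance. Then some action $v$ occurs in only $q<1/(96r^2)$ of them, say $P(y_i|x_i,v)$ for $1\le i\le q$. Let $X$ consist of the at most $4q$ points $(\pm x_i,\pm y_i)$. Using the maximum norm, define

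$$h(x,y)=\min\{r,\operatorname{dist}((x,y),X)\},$$

with $h=r$ if $X$ is empty. The function $h$ is $1$-Lipschitz, is even in each variable, and vanishes on $X$. It equals $r$ outside a union of squares of total area at most $4q(2r)^2<1/6$. Since $\int_Sy^2\,dy=1/12$ and $y^2\le1/4$,

$$\iint y^2h(x,y)\,dx\,dy>r\Big(\frac1{12}-\frac14\cdot\frac16\Big)=\frac r{24}. \tag{6}$$

The second instance differs from the first only in the density for action $v$:

$$P'(y|x,v)=1-Ly\,h(x,y).$$

This integrates to $1$ because $yh(x,y)$ is odd in $y$. It is at least $1-Lr/2\ge\rho$. Its Lipschitz constants in $x$ and $y$ are at most $L/2$ and $L(r+\frac12)\le L$, respectively. So the second instance is admissible.

The two instances agree at every point queried in the first run. By induction on the queries, the algorithm runs identically on both and returns the same function.

### 4.2 Comparison of the Costs

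In the second instance, let $J_*'$ be the optimal cost and $J_v$ the cost of always using $v$. Then $J_*'\le J_v$, and

$$J_v(x)=Lx+\alpha\int_SJ_v(y)\,dy-\alpha L\int_Sy\,h(x,y)J_v(y)\,dy. \tag{7}$$

The last two terms are even in $x$. Thus $J_v(y)$ is $Ly$ plus an even function of $y$. That even function contributes nothing to the last integral, because $yh(x,y)$ is odd in $y$. Integrating (7) over $x$ therefore gives the identity

$$(1-\alpha)\int_SJ_v=-\alpha L^2\iint y^2h(x,y)\,dx\,dy.$$

By (6) and the definition of $r$,

$$\|J_*-J_*'\|_\infty\ge\int_S(J_*-J_*')\ge-\int_SJ_v>\frac{\alpha L^2r}{24(1-\alpha)}=2\epsilon.$$

No function is within $\epsilon$ of both $J_*$ and $J_*'$. This contradiction proves Theorem 4.1. ∎

Now fix $\alpha_0\in(0,1)$. There is an $\epsilon_0>0$, depending only on $L,\rho,\alpha_0$, such that both theorems apply whenever $\alpha_0\le\alpha<1$ and $0<\epsilon\le\epsilon_0$. In this range the complexity is

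$$\Theta\Big(\frac{N}{(1-\alpha)^2\epsilon^2}\Big),$$

with constants depending only on $L,\rho,\alpha_0$. Hence multigrid successive approximation is optimal, and adaptive sampling gains at most a constant factor. This is the theorem of [Chow 88].

## 5 Extensions and Summary

The same proofs give the exponent $d=2n+m$ announced in [Chow 88] when $S=[0,1]^n$ and $C=[0,1]^m$. Use maximum norms, keep Assumption 2.2, and require parts 1 and 2 of Assumption 2.1 jointly in $(x,u)$. The characterization of $J_*$ in Section 2.3 remains valid for this continuous model with compact action set [Berts 78], and Lemma 2.1 is unchanged.

1. **Upper bound.** In (3), sum over $G_M^n$ with weight $M^{-n}$ in place of $M^{-1}$, and minimize over $G_M^m$. Lemma 3.2 holds with the same constant if we round $(x,u)$ in place of $x$. Section 3.2 then applies verbatim. An iteration costs $\mathrm O(M^d)$, so the total work is $\mathrm O(((1-\alpha)\epsilon)^{-d})$.

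2. **Lower bound.** Center $S$ at the origin, and let $x^{(1)}$ denote the first coordinate of $x$. Start from $g=Lx^{(1)}$ and $P=1$, with $r$ as in Theorem 4.1. Suppose there are $q<1/(24(2r)^d)$ queries to $P$. Let $h(x,y,u)$ be the distance, truncated at $r$, to the reflected query points $(\pm x_i,\pm y_i,u_i)$, and put $P'=1-Ly^{(1)}h$. As before, this instance is admissible and gives the same answers. The set where $h<r$ has volume less than $1/6$. Averaging over $C$ as in (6) gives an action $v$ with
$$\iint (y^{(1)})^2h(x,y,v)\,dx\,dy>r/24.$$
Section 4.2 now applies, with parity referring to the maps $x\mapsto-x$ and $y\mapsto-y$.

For $\alpha$ bounded away from $0$ and small $\epsilon$, the complexity on cubes is therefore $\Theta(((1-\alpha)\epsilon)^{-d})$, with constants that may also depend on $n$ and $m$.

We have not treated the other extensions previewed without proof in [Chow 88]. These include general bounded domains, state-dependent action sets, piecewise continuous densities, and problems without one-stage mixing.
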